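# How much signal can factor adjustment remove? Sharp sparsity thresholds in partially linear regression without a factor structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor-adjusted partially linear regression projects out splines and leading principal components, and then runs the Lasso. Its theory assumes a few pervasive factors whose number is estimated consistently. We ask what the projection costs without these assumptions.

Let the $n\times p$ design be $X=L+G$, where $L$ is any matrix with columns of norm $O(\sqrt n)$, $G$ is independent standard Gaussian noise, and $8n\le p\le e^{cn}$. Remove any subspace of dimension at most $n/2$ computed from $XX^\top$ and the nonparametric covariate. We show that the remaining design satisfies the restricted eigenvalue inequality of a Gaussian design with covariance $(I+L^\top L/p)^{-1}$.

Suppose that the sparsity obeys $s\log(ep/n)\le cn$ and that the penalty $\lambda$ dominates the noise and the spline bias. The worst-case $\ell_2$ error of the factor-adjusted Lasso then has exact order $\lambda\sqrt s\,(1+ns/p)$ when $s^2\log(ep/n)\le cp$. When $s^2\log(ep/n)\ge Cp$, one local factor makes it fail for every penalty, even with a noiseless response. Below this threshold, another estimator attains $\lambda\sqrt s$ from the same adjusted data, in polynomial time if $s^2\log(ep/n)\le cn$. For Gaussian errors and undersmoothed splines, we also give a valid global test that detects a coefficient of order $\sqrt{\log p/n}$ when $s^2\log p\le cn$.

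## 1. Introduction

Gene expression measurements are correlated at several scales. A technical effect may touch nearly every gene, while a biological pathway touches only a small group. Motivated by a study of expression, maternal age and birth weight, Shi, Hao, Tang and Guo (2025) introduced the factor-adjusted sparse partially linear model (FAPLM),

$$
Y=u^\top\beta_0+f^\top\varphi_0+g_0(Z)+\varepsilon,\qquad x=Bf+u,\qquad \varphi_0=B^\top\beta_0. \tag{1.1}
$$

Here $(Y,x,Z)$ is observed, $f\in\mathbb R^K$ is latent, $\beta_0\in\mathbb R^p$ has at most $s$ nonzero entries, and $g_0$ is smooth. They estimate $\beta_0$ by a Lasso in which splines and principal components enter unpenalized, and obtain the rate $\sqrt{s\log p/n}$. Although pathways are part of their motivation, their theory requires every factor to be pervasive and $K$ to be estimated consistently.

The last equation in (1.1) suggests a different view of these assumptions. It gives $Y=x^\top\beta_0+g_0(Z)+\varepsilon$, so adding principal components never misspecifies the regression, whatever they estimate. The danger is that they remove the signal. **How much signal can the adjustment remove when no factor structure is assumed?**

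Earlier work gives sufficient conditions for the loss to be negligible. Kneip and Sarda (2011), Fan, Ke and Wang (2020) and Fan, Lou and Yu (2024) argue through accurate estimation of the factors. Fan and Liao (2022) allow too many factors by replacing principal components with diversified projections. Ćevid, Bühlmann and Meinshausen (2020) and Guo, Ćevid and Bühlmann (2022) impose a compatibility or restricted eigenvalue condition on the transformed design and verify it under further conditions. The first of these two papers also notes informally that signal aligned with leading singular vectors is shrunk. Bhattacharya, Dey and Mukherjee (2022) analyze principal component adjustment for testing one coefficient in spiked models with $p\asymp n$. We know of no earlier bound for arbitrary $L$ and general adjustments, or of a matching lower bound for the adjusted Lasso.

Our contributions are as follows. They assume a white Gaussian component in the design, bounded column norms, and $8n\le p\le e^{cn}$. Write $\ell_*=\log(ep/n)$.

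- We prove a restricted eigenvalue inequality for every adjustment of dimension at most $n/2$ computed from $XX^\top$ and $Z$ (Theorem 4.1). It needs no rank, eigengap or factor strength condition.

- We determine the worst-case $\ell_2$ error of the factor-adjusted Lasso (Theorems 4.2 and 4.3). Suppose that between $1$ and $n/4$ components are removed, $s\ell_*\le cn$, and $\lambda$ is at least the usual level (4.1). The order of the error is then as follows.

  | Sparsity | Worst-case error |
  |---|---|
  | $s\le p/n$ | $\lambda\sqrt s$ |
  | $p/n\le s\le c\sqrt{p/\ell_*}$ | $\lambda\sqrt s\cdot ns/p$ |
  | $s\ge C\sqrt{p/\ell_*}$ | unbounded, for every $\lambda>0$ |

- We show that the loss in the second row is avoidable. Another estimator based on the adjusted data attains $\lambda\sqrt s$ in both of the first two rows, in polynomial time when $s^2\ell_*\le cn$ (Theorem 4.4). For Gaussian errors and undersmoothed splines, the same construction gives a global test that needs no sparse precision matrix (Theorem 4.5).

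Section 2 defines the adjustments and estimators, and Section 3 the test. Section 4 states the results and Section 5 discusses their limits. All proofs are in the Supplementary Material.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $A_j$ for the $j$th column of $A$, and $e_j$ for the $j$th coordinate vector. The orthogonal projection onto a subspace $E$ is $P_E$, and $P_B$ projects onto the column space of $B$. The vector $1_S$ is the indicator of $S$. Positive constants $c,C,c_0,C_0,\dots$ depend at most on $\Upsilon$ in Assumption 1. In hypotheses, $c$ is sufficiently small and $C$ sufficiently large.

## 2. Methodology

### 2.1 Reformulation of the model

From now on $Y,Z,\varepsilon$ collect the $n$ observations and $X$ is the $n\times p$ design. Let $\Pi\in\mathbb R^{n\times M}$ contain a spline basis evaluated at $Z$. Then

$$
Y=X\beta_0+\Pi\xi_0+b+\varepsilon,\qquad \|b\|_\infty\le\Delta, \tag{2.1}
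$$

where $b$ is the approximation error. If $g_0$ is Hölder of order $r$, splines of sufficient degree give $\Delta=O(M^{-r})$. We use only (2.1).

### 2.2 Factor estimation

Let $\hat F_k/\sqrt n$ contain the $k$ leading eigenvectors of $XX^\top$. Let $R_k$ be the projection onto the orthogonal complement of the columns of $\hat F_k$ and $\Pi$. We treat $R_k$ as one member of a larger class.

**Definition 2.1.** An *adjustment* is an orthogonal projection $R$ on $\mathbb R^n$, of rank at least $n/2$, that is a measurable function of $(XX^\top,Z)$. It may also depend on the matrix $L$ of Assumption 1.

Thus $R_k$ is an adjustment when $k+M\le n/2$. Subject to the rank condition, one may also remove cluster indicators from $k$-means, Gaussian kernel principal components, splines in the estimated factors, or their interactions with $Z$.

### 2.3 Regularization estimation

Profiling the unpenalized coefficients out of the criterion of Shi et al. (2025) gives the factor-adjusted Lasso,

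$$
\hat\beta_{k,\lambda}\in\arg\min_\beta\ \frac1{2n}\|R_k(Y-X\beta)\|^2+\lambda\|\beta\|_1. \tag{2.2}
$$

Our statements apply to every minimizer.

To define a second estimator, fix an adjustment $R$ with $R\Pi=0$. For a unit vector $\eta\in\mathbb R^p$, let $w_\eta$ be the minimum-norm solution of the convex problem

$$
\min_{w\in\operatorname{range}(R)}\ \max\Big\{\frac{\|w\|}{\sqrt n},\ \sqrt{\frac n{\ell_*}}\,\Big\|\frac{X^\top w}{n}-\eta\Big\|_\infty\Big\}. \tag{2.3}
$$

For each set of $m$ coordinates, take a $1/2$-net of its unit sphere with at most $5^m$ points. Let $\Xi_m$ be the union of these nets, and put

$$
\check\beta_{m,\lambda}\in\arg\min\Big\{\|\beta\|_1:\ \max_{\eta\in\Xi_m}|w_\eta^\top(Y-X\beta)|\le n\sqrt m\,\lambda\Big\}. \tag{2.4}
$$

This estimator uses $Y$ only through $RY$ and requires $p^{O(m)}$ convex programs. For $m=1$ we have $\Xi_1=\{\pm e_j\}$. The weights then resemble those of Javanmard and Montanari (2014), and (2.4) is the contrast-based $\ell_1$ recovery of Juditsky and Nemirovski (2011).

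## 3. Inference

### 3.1 Adjusted global test

Consider $H_0:\beta_0=0$. With $W=(w_{e_1},\dots,w_{e_p})$, define

$$
T(y)=\|W^\top y\|_\infty/\|Ry\|.
$$

The test statistic is $T(Y)$. It needs no preliminary estimate of $\beta_0$.

### 3.2 Gaussian multiplier bootstrap

Let $\upsilon\sim N(0,I_n)$ be independent of the data. Let $\hat c_{1-\alpha}$ be the $(1-\alpha)$-quantile of $T(\upsilon)$ conditional on the design. We reject when $T(Y)>\hat c_{1-\alpha}$.

## 4. Theoretical results

**Assumption 1.** We have $X=L+G$, where $G$ has i.i.d. $N(0,1)$ entries and is independent of $(L,Z)$, and $\max_j\|L_j\|\le\Upsilon\sqrt n$. Moreover, $p\ge8n$ and $\log p\le c_0n$ for a small absolute constant $c_0$.

**Assumption 2.** Model (2.1) holds with $M\le n/4$ and $\|\beta_0\|_0\le s$. The errors are independent and centered, have sub-Gaussian norm at most $\sigma$, and are independent of $(L,G,Z)$.

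All probabilities are conditional on $(L,Z)$. For a sufficiently large $C_0\ge1$, put

$$
\Omega=\Big(I_p+\frac{L^\top L}{p}\Big)^{-1},\qquad \lambda_0=C_0\Big(\sigma\sqrt{\frac{\log p}{n}}+\Delta\Big). \tag{4.1}
$$

For fixed $\sigma$ and $r>1/2$, we have $\lambda_0\asymp\sqrt{\log p/n}$ once $M\gtrsim(n/\log p)^{1/(2r)}$.

**Remark 1.** The unit variance of $G$ is a choice of scale. The decomposition exists in (1.1) if $u-\mathbb E(u\mid Z)$ is Gaussian, independent of $(f,Z)$, with covariance at least $I_p$. The rest of the design may be non-Gaussian, dependent across observations, and arbitrarily rough in $Z$.

### 4.1 Restricted eigenvalues after adjustment

**Theorem 4.1.** Under Assumption 1, let $R$ be any adjustment. With probability at least $1-5e^{-n/64}$, we have $\max_j\|X_j\|\le(\Upsilon+2)\sqrt n$ and

$$
\frac1n\|RXv\|^2\ \ge\ c_1\,v^\top\Omega v-C_1\frac{\ell_*}{n}\|v\|_1^2\qquad\text{for all }v\in\mathbb R^p, \tag{4.2}
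$$

where $c_1=48^{-2}$.

Inequality (4.2) has the form that Raskutti, Wainwright and Yu (2010) proved for independent Gaussian rows, with $\Omega$ as the covariance. Along a right singular vector of $L$ with singular value $d$, this covariance equals $p/(p+d^2)$. Hence the directions at risk are those in which the design is strongest.

The matrix $\Omega$ cannot be improved for any $L$ of moderate rank.

**Proposition 4.1.** Under Assumption 1, suppose that $\operatorname{rank}(L)\le n/4$. There is an adjustment $R$ such that, for each fixed $v$, we have $\|RXv\|^2/n\le20\,v^\top\Omega v$ with probability at least $1-2e^{-n/2}$.

### 4.2 Estimation error

Define $\phi_s=\min\{v^\top\Omega v:\ \|v\|=1,\ \|v\|_1\le4\sqrt s\}$.

**Theorem 4.2.** Under Assumptions 1 and 2, suppose that $s\ell_*\le cn\phi_s$. With probability at least $1-C/p$, simultaneously for all $0\le k\le n/4$ and $\lambda\ge\lambda_0$,

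$$
\|\hat\beta_{k,\lambda}-\beta_0\|\le C\lambda\sqrt s/\phi_s,\qquad \|\hat\beta_{k,\lambda}-\beta_0\|_1\le C\lambda s/\phi_s.
$$

The quantity $\phi_s$ satisfies the following bounds.

(i) Always $\phi_s\ge(1+16\Upsilon^2ns/p)^{-1}$. Hence the $\ell_2$ error is at most $C\lambda\sqrt s(1+ns/p)$ whenever

$$
s\ell_*\le cn\qquad\text{and}\qquad s^2\ell_*\le cp. \tag{4.3}
$$

(ii) If $L=FB^\top+L'$ with $\|L'\|\le\kappa\sqrt p$ and $\max_j\|P_Be_j\|^2\le1/(32s)$, then $\phi_s\ge1/\{2(1+\kappa^2)\}$.

**Remark 2.** The bounds are simultaneous, so $k$ may be chosen from the data by any rule. By (i), the usual Lasso rate holds for every admissible $L$ when $s\le\min(p/n,\,cn/\ell_*)$. Part (ii) covers a fixed number of pervasive factors with bounded loadings and sub-Gaussian $u$, where $\kappa=O_{\mathbb P}(1)$ and $\|P_Be_j\|^2=O(1/p)$. In that model, under our assumptions, the usual rate holds for all $s\lesssim n/\ell_*$ without a consistent estimate of $K$.

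Both thresholds in (i) are attained by a simple design. Fix a set $S$ of $s\le p/2$ coordinates and a vector $F\in\{-1,1\}^n$. Let

$$
L=F1_S^\top\ \text{ if } ns\ge p,\qquad L=0\ \text{ otherwise},\qquad \beta_0=\theta1_S,\quad\theta>0. \tag{4.4}
$$

The first case describes one pathway whose genes all affect the response.

**Theorem 4.3.** Under Assumptions 1 and 2, consider (4.4). With probability at least $1-C/p$, the following holds for all $1\le k\le n/4$. In either of the cases

(i) $\lambda\ge\lambda_0$ and $\theta\le c\lambda(1+ns/p)$,

(ii) $s^2\ell_*\ge Cp$, with $\lambda>0$ and $\theta>0$ arbitrary,

at least $s/4$ coordinates of $\hat\beta_{k,\lambda}$ in $S$ are nonpositive. Consequently,

$$
\|\hat\beta_{k,\lambda}-\beta_0\|\ge\|\beta_0\|/2=\theta\sqrt s/2.
$$

In case (ii), this remains true if $Y$ is replaced by any vector in $\mathbb R^n$.

Taking the largest $\theta$ allowed in (i) matches Theorem 4.2(i). Together the two theorems give the table in Section 1.

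**Remark 3.** The failure occurs even when the factor is estimated well. If $ns/p\to\infty$, the proof shows that the leading principal component is consistent for $F$ up to sign. The leading eigenvalue of $XX^\top$ is at least $ns/4$ and all others are of order $p$, so the eigenvalue ratio rule correctly selects one factor. The loss arises because $\hat F_1$ also absorbs the idiosyncratic signal $G1_S$. Adjusting for the true factor, or for no factor, causes no such loss: if $R$ depends only on $(L,Z)$, then (4.2) holds with $I_p$ in place of $\Omega$ (Section A.1).

Below the breakdown threshold, the adjusted data still support the usual rate.

**Theorem 4.4.** Under Assumptions 1 and 2, let $R$ be any adjustment with $R\Pi=0$. Suppose that $1\le m\le\min(s,p/n)$ and $s^2\ell_*\le cmn$. With probability at least $1-C/p$, for all $\lambda\ge\lambda_0$,

$$
\|\check\beta_{m,\lambda}-\beta_0\|\le14\lambda\sqrt s,\qquad \|\check\beta_{m,\lambda}-\beta_0\|_1\le16\lambda s.
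$$

For $m=1$, we also have $\|\check\beta_{1,\lambda}-\beta_0\|_\infty\le8\lambda$.

The choice $m=\min(s,\lfloor p/n\rfloor)$ covers the whole range (4.3), after reducing its constant. The polynomial-time choice $m=1$ covers $s^2\ell_*\le cn$.

### 4.3 Properties of the adjusted global test

**Theorem 4.5.** Under Assumptions 1 and 2, let $R$ be any adjustment with $R\Pi=0$, and let $1/p\le\alpha<1$.

(i) If $\varepsilon\sim N(0,\sigma_\varepsilon^2I_n)$, the rejection probability under $H_0$ is at most $\alpha+\sqrt n\,\Delta/(2\sigma_\varepsilon)$.

(ii) If $s^2\log p\le cn$ and $\|\beta_0\|_\infty\ge C\lambda_0$, the rejection probability is at least $1-C/p$.

For Gaussian errors of fixed variance and $\sqrt n\Delta\to0$, the test therefore has asymptotic level $\alpha$. In the stated sparsity range it attains the separation $\sqrt{\log p/n}$ of Shi et al. (2025), without a factor structure, a sparse precision matrix or smoothness of $\mathbb E(u\mid Z)$.

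## 5. Conclusions and discussions

Under Assumption 1, the matrix $(I+L^\top L/p)^{-1}$ controls how much signal an adjustment based on $XX^\top$ can remove. In the worst case, the factor-adjusted Lasso starts to lose accuracy at $s\asymp p/n$ and breaks down at $s\asymp\sqrt{p/\ell_*}$. Between these thresholds, a different estimator avoids the loss.

The results have three limits.

First, the Gaussian assumption cannot simply be weakened to a sub-Gaussian one. If $G$ has entries $\pm1$ and the entries of $L$ are rationally independent, then $L$ and the diagonal of $XX^\top$ determine $X$. An adjustment can then annihilate $X_1$. An extension for principal components alone remains possible.

Second, the theory does not cover $p<8n$, principal components of empirically standardized columns, or screening by the response.

Third, Theorem 4.3 concerns the Lasso. We have not determined the best rate for arbitrary estimators based on $RY$ above the breakdown threshold. Nor do we know whether polynomial time suffices throughout (4.3).

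## Supplementary Material

We condition on $(L,Z)$ throughout. We use standard Gaussian and sub-Gaussian concentration and the following result (Davidson and Szarek, 2001, Theorem II.13). For a standard Gaussian $N\times N'$ matrix with $N\ge N'$, each of the inequalities

$$
\sigma_{\min}\ge\sqrt N-\sqrt{N'}-t,\qquad \sigma_{\max}\le\sqrt N+\sqrt{N'}+t \tag{G}
$$

fails with probability at most $e^{-t^2/2}$. Since $\log p\le c_0n$, the exponentially small probabilities below are at most $C/p$.

### A. Proofs of the main results

#### A.1 Proof of Theorem 4.1

Let $q=\lfloor c'n/\ell_*\rfloor$ for a small absolute constant $c'\le1/64$. Then

$$
\log\binom pq\le q\log(ep/q)\le c'n\{2+\log(1/c')\}\le n/64.
$$

Also $q\ge2$ if $c_0$ is small enough. Apply Lemma B.1 to every coordinate subspace of dimension $q$. Outside an event of probability $4e^{-n/64}$, the matrix $\Psi=X^\top RX/n-c_1\Omega$ satisfies $v^\top\Psi v\ge0$ for all $q$-sparse $v$. The column bound fails with probability at most $pe^{-n/2}\le e^{-n/64}$.

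We pass to all vectors by Maurey's sampling argument, as in the transfer principle of Oliveira (2016). Given $v\ne0$, consider the random vector equal to $\|v\|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. The average $\bar v$ of $q$ independent copies is $q$-sparse, so

$$
0\le\mathbb E\,\bar v^\top\Psi\bar v=\Big(1-\frac1q\Big)v^\top\Psi v+\frac{\|v\|_1}{q}\sum_j|v_j|\Psi_{jj}.
$$

Since $\Psi_{jj}\le(\Upsilon+2)^2$, we get $v^\top\Psi v\ge-(\Upsilon+2)^2\|v\|_1^2/(q-1)$. This proves (4.2). ∎

For the last claim of Remark 3, let $R$ be nonrandom given $(L,Z)$, and let $E$ have dimension $q$. Project $XE$ onto $\operatorname{range}(R)\cap(LE)^\perp$. The resulting map is a standard Gaussian matrix with at least $n/2-q$ rows and $q$ columns. By (G), the conclusion of Lemma B.1 holds with $I_p$ in place of $\Omega$, and the argument above is unchanged.

#### A.2 Proof of Proposition 4.1

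Let $\mathcal U$ be the column space of $L$, and let $R$ project onto $(\mathcal U+XX^\top\mathcal U)^\perp$. This is an adjustment.

Put $a=\Omega v$ and $y=La/p\in\mathcal U$, so that $v-L^\top y=a$. Define $d=v-X^\top y=a-G^\top y$. Since $RXX^\top y=0$ and $RL=0$,

$$
\|RXv\|=\|RGd\|\le\|(I-P_{\mathcal U})Gd\|.
$$

The vector $d$ depends only on $P_{\mathcal U}G$, which is independent of $(I-P_{\mathcal U})G$. With probability at least $1-2e^{-n/2}$, the right side is therefore at most $2\sqrt n\|d\|$, and

$$
\|d\|\le\|a\|+2\|La\|/\sqrt p\le\sqrt5\,(a^\top\Omega^{-1}a)^{1/2}=\sqrt5\,(v^\top\Omega v)^{1/2}.\qquad∎
$$

#### A.3 Proof of Theorem 4.2

Apply Theorem 4.1 to $R_{\lfloor n/4\rfloor}$. The ranges of the $R_k$ decrease with $k$, so (4.2) holds for all $k\le n/4$ at once.

Conditionally on the design, use the column bound, the sub-Gaussian tail bound, and a union bound over $j$ and $k$. Since $\|b\|\le\sqrt n\Delta$, with probability at least $1-2/p$,

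$$
\max_{k\le n/4}\|X^\top R_k(\varepsilon+b)\|_\infty\le n\lambda_0/4. \tag{A.1}
$$

We now use the standard argument of Bickel, Ritov and Tsybakov (2009). Let $S$ be the support of $\beta_0$ and $h=\hat\beta_{k,\lambda}-\beta_0$. Comparing objective values gives

$$
\|R_kXh\|^2/n\le3\lambda\|h_S\|_1-\lambda\|h_{S^c}\|_1.
$$

Hence $\|h\|_1\le4\sqrt s\|h\|$, and (4.2) yields

$$
(c_1\phi_s-16C_1s\ell_*/n)\|h\|^2\le3\lambda\sqrt s\|h\|.
$$

The coefficient on the left is at least $c_1\phi_s/2$, which proves both error bounds.

To bound $\phi_s$, let $\|v\|=1$ and $\|v\|_1\le4\sqrt s$. By Cauchy–Schwarz, for every $a\ne0$,

$$
v^\top\Omega v\ge\frac{(a^\top v)^2}{\|a\|^2+\|La\|^2/p}.
$$

For (i), take $a=v$ and use $\|Lv\|\le\Upsilon\sqrt n\|v\|_1$. For (ii), take $a=(I-P_B)v$. Then $La=L'a$, and

$$
a^\top v=\|a\|^2\ge1-\|v\|_1^2\max_j\|P_Be_j\|^2\ge1/2.
$$

Thus $v^\top\Omega v\ge\|a\|^2/(1+\kappa^2)\ge1/\{2(1+\kappa^2)\}$. ∎

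#### A.4 Proof of Theorem 4.3

*Step 1: the surviving signal.* Put $v=1_S/\sqrt s$ and $d=Xv$. We claim that, with probability at least $1-Ce^{-cn}$,

$$
\|R_kd\|^2\le\frac{Cn}{1+ns/p}\le\frac{Cp}{s}\qquad\text{for all }k\ge1. \tag{A.2}
$$

For a fixed spike and $p\asymp n$, a corresponding limit appears in Bhattacharya et al. (2022, Remark 5).

If $ns<p$, then $d=Gv$ and the bound $\|d\|^2\le4n$ suffices. Otherwise $L(I-vv^\top)=0$, so

$$
XX^\top=dd^\top+(p-1)I+H,\qquad H=G(I-vv^\top)G^\top-(p-1)I.
$$

By (G) with $t=\sqrt n$, we have $\|H\|\le6\sqrt{np}$. Also $\|d\|\ge F^\top d/\sqrt n\ge\sqrt{ns}/2$, because $F^\top d/\sqrt n\sim N(\sqrt{ns},1)$. Both bounds hold with the claimed probability.

Let $u_1$ be a leading unit eigenvector of $XX^\top$, and put $Q=I-u_1u_1^\top$. The variational characterization of $u_1$ gives $(u_1^\top d)^2\ge\|d\|^2-2\|H\|$. Applying $Q$ to the eigenvector equation gives

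$$
(u_1^\top d)\,Qd=-QHu_1.
$$

If $\|d\|^2\ge4\|H\|$, it follows that $\|Qd\|^2\le2\|H\|^2/\|d\|^2$. If not, then $\|Qd\|^2\le\|d\|^2\le16\|H\|^2/\|d\|^2$. In both cases $\|R_kd\|^2\le\|Qd\|^2\le Cp/s$. This proves (A.2), since $ns\ge p$.

*Step 2: optimality conditions.* Write $R=R_k$, $\hat\beta=\hat\beta_{k,\lambda}$ and $\hat e=R(Y-X\hat\beta)$. Then $X^\top\hat e=n\lambda z$, where $\|z\|_\infty\le1$ and $z_j=\operatorname{sign}(\hat\beta_j)$ whenever $\hat\beta_j\ne0$. Put

$$
\bar z=\frac1s\sum_{j\in S}z_j=\frac{(Rd)^\top\hat e}{n\lambda\sqrt s}. \tag{A.3}
$$

If a fraction $\pi$ of the coordinates of $\hat\beta$ in $S$ are positive, then $\bar z\ge2\pi-1$. It therefore suffices to prove $\bar z\le1/2$.

*Step 3: case (i).* Let $e=R(\varepsilon+b)$, and work on the event (A.1). Then

$$
\langle RX\hat\beta,\hat e-e\rangle\ge\|\hat\beta\|_1(n\lambda-\|X^\top e\|_\infty)\ge0.
$$

Since $RX\hat\beta=RX\beta_0-(\hat e-e)$, this gives $\|\hat e-e\|\le\|RX\beta_0\|=\theta\sqrt s\|Rd\|$. By (A.1)–(A.3),

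$$
\bar z\le\frac{\|X^\top e\|_\infty}{n\lambda}+\frac{\theta\|Rd\|^2}{n\lambda}\le\frac14+\frac{C\theta}{\lambda(1+ns/p)}\le\frac12.
$$

*Step 4: case (ii).* The columns outside $S$ are standard Gaussian. Lemma B.2 gives $c\sqrt{\ell_*}\|\hat e\|\le\|X^\top\hat e\|_\infty\le n\lambda$. By (A.2) and (A.3),

$$
\bar z\le\frac{\|Rd\|\,\|\hat e\|}{n\lambda\sqrt s}\le C\sqrt{\frac p{s^2\ell_*}}\le\frac12.
$$

This step uses no property of $Y$. ∎

#### A.5 Proof of Theorem 4.4

Work on the event of Theorem 4.1, so that Lemma B.3 applies with $\mu=C_2\sqrt{\ell_*/n}$. Since $|\Xi_m|\le(5p)^m$, a conditional union bound gives, with probability at least $1-2/p$,

$$
\max_{\eta\in\Xi_m}|w_\eta^\top(\varepsilon+b)|\le n\sqrt m\,\lambda_0. \tag{A.4}
$$

Thus $\beta_0$ is feasible in (2.4). Let $h=\check\beta_{m,\lambda}-\beta_0$ and $N=\max_{|J|=m}\|h_J\|$. For $\eta\in\Xi_m$,

$$
\eta^\top h=w_\eta^\top Xh/n+(\eta-X^\top w_\eta/n)^\top h\le2\sqrt m\lambda+\mu\|h\|_1.
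$$

The net property then gives $N\le4\sqrt m\lambda+2\mu\|h\|_1$.

Let $S$ be a set of size $s$ containing the support of $\beta_0$. Minimality of the $\ell_1$ norm and $m\le s$ give

$$
\|h\|_1\le2\|h_S\|_1\le2sN/\sqrt m.
$$

The hypothesis ensures $\mu s/\sqrt m\le1/8$. Hence $N\le8\sqrt m\lambda$ and $\|h\|_1\le16s\lambda$. Every entry of $h$ outside its $m$ largest has magnitude at most $N/\sqrt m\le8\lambda$. Therefore

$$
\|h\|^2\le N^2+8\lambda\|h\|_1\le192\,s\lambda^2.
$$

For $m=1$ we have $N=\|h\|_\infty$. ∎

#### A.6 Proof of Theorem 4.5

(i) Condition on the design. Under $H_0$ we have $T(Y)=T(\varepsilon+b)$. By scale invariance, $T(\varepsilon)$ has the law of $T(\upsilon)$. By Pinsker's inequality, the laws of $\varepsilon+b$ and $\varepsilon$ are within total variation distance $\|b\|/(2\sigma_\varepsilon)$.

(ii) Work on the event of Theorem 4.1. Lemma B.3 gives $\|w_{e_j}\|\le C_2\sqrt n$. With conditional probability at least $1-1/p$, we have $\|W^\top\upsilon\|_\infty\le C\sqrt{n\log p}$ and $\|R\upsilon\|\ge\sqrt n/2$. Hence $\hat c_{1-\alpha}\le C_3\sqrt{\log p}$.

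Write $\theta=\|\beta_0\|_\infty$. Lemma B.3 and (A.4) with $m=1$ give

$$
\|W^\top Y\|_\infty/n\ge(1-s\mu)\theta-\lambda_0\ge\theta/2.
$$

With probability at least $1-Ce^{-cn}$, we also have $\|RY\|\le C\sqrt n(s\theta+\sigma+\Delta)$. Since $\sigma+\Delta\le\lambda_0\sqrt{n/\log p}$,

$$
T(Y)\ge\frac{\sqrt{\log p}}{2C\{s\sqrt{\log p/n}+\lambda_0/\theta\}}.
$$

Under the hypotheses, this exceeds $C_3\sqrt{\log p}$. ∎

### B. Technical lemmas

The first lemma contains the main argument. We rotate the design in a way that preserves both its law and its Gram matrix, so that the adjustment cannot react to the rotation. Conditional rotations of Gaussian data are classical; see Langsrud (2005). Buhai (2025) derives restricted eigenvalue bounds when a random rotation is part of the design model. Here the rotation must be constructed from an arbitrary mean $L$.

**Lemma B.1.** Under Assumption 1, let $R$ be an adjustment and let $E\subset\mathbb R^p$ be a fixed subspace of dimension $1\le q\le n/64$. With probability at least $1-4e^{-n/32}$,

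$$
\|RXv\|^2\ge48^{-2}\,n\,v^\top\Omega v\qquad\text{for all }v\in E.
$$

*Proof.* Define the nonrandom subspaces

$$
\mathcal D=\Omega E+\ker L,\qquad \mathcal N=\ker L\cap E^\perp\subset\mathcal D,\qquad \mathcal U=L\mathcal D\subset\mathbb R^n.
$$

Then $\dim\mathcal U\le q$ and $\dim\mathcal N\ge p-n-q\ge3p/4$. Define also the random subspaces

$$
\mathcal T=P_{\mathcal D}X^\top\mathcal U,\qquad \mathcal D_0=\mathcal D\cap\mathcal T^\perp=\{d\in\mathcal D:P_{\mathcal U}Xd=0\},
$$

and write $P_0=P_{\mathcal D_0}=P_{\mathcal D}-P_{\mathcal T}$.

*Step 1: the rotation.* Given $X$, let $O$ be a Haar-distributed orthogonal map of $\mathcal D_0$, extended by the identity on $\mathcal D_0^\perp$. Since $(I-P_{\mathcal U})LP_{\mathcal D}=0$,

$$
X=P_{\mathcal U}X+(I-P_{\mathcal U})XP_{\mathcal D^\perp}+(I-P_{\mathcal U})GP_{\mathcal D}.
$$

The three terms are independent, and the conditional law of $O$ depends only on the first. Right multiplication by $O$ fixes the first two terms, because their rows are orthogonal to $\mathcal D_0$. Given those two terms and $O$, it preserves the law of the third, because $O$ maps $\mathcal D$ onto itself.

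Hence $XO$ has the law of $X$. It also has the same Gram matrix as $X$, and so the same adjustment $R$. It suffices to prove the bound for $RXO$.

*Step 2: a good event for $X$.* Apply (G) with $t=\sqrt n/4$, using $XP_{\mathcal N}=GP_{\mathcal N}$ and $p\ge8n$. With probability at least $1-2e^{-n/32}$,

$$
\|P_{\mathcal N}X^\top y\|\ge\frac{\sqrt p}3\|y\|\quad(y\in\mathbb R^n),\qquad \|Ga\|\le\frac{\sqrt p}2\|a\|\quad(a\in\Omega E). \tag{B.1}
$$

Fix such an $X$.

*Step 3: the rotation moves enough of each $v\in E$.* For some $y\in\mathcal U$, we have $P_0v=P_{\mathcal D}(v-X^\top y)$. Since $\mathcal N\subset\mathcal D$ and $\mathcal N\perp v$, it follows that $P_{\mathcal N}P_0v=-P_{\mathcal N}X^\top y$. By (B.1), $\|y\|\le3\|P_0v\|/\sqrt p$.

Put $a=\Omega v\in\mathcal D$. Using (B.1) again,

$$
\begin{aligned}
v^\top\Omega v=a^\top P_0v+(Xa)^\top y
&\le\|P_0v\|\Big(\frac52\|a\|+\frac{3\|La\|}{\sqrt p}\Big)\\
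&\le4\|P_0v\|\Big(\|a\|^2+\frac{\|La\|^2}p\Big)^{1/2}.
\end{aligned}
$$

The expression under the square root is $a^\top\Omega^{-1}a=v^\top\Omega v$. Therefore

$$
\|P_0v\|\ge\tfrac14(v^\top\Omega v)^{1/2}\qquad(v\in E). \tag{B.2}
$$

In particular, $\dim P_0E=q$.

*Step 4: discarding the part that does not move.* Let

$$
\mathcal Y=\operatorname{range}(R)\cap(X\mathcal T)^\perp\cap\{X(I-P_0)E\}^\perp.
$$

Its dimension is at least $n/2-2q\ge15n/32$. For $y\in\mathcal Y$, we have $P_0X^\top y=P_{\mathcal D}X^\top y$. Thus (B.1) gives $\|P_0X^\top y\|\ge\sqrt p\|y\|/3$, and the subspace $\mathcal V=P_0X^\top\mathcal Y$ of $\mathcal D_0$ has the same dimension as $\mathcal Y$.

For $v\in E$, write $Ov=(I-P_0)v+OP_0v$. For $y\in\mathcal Y$, this gives

$$
y^\top RXOv=(P_0X^\top y)^\top OP_0v.
$$

Choose $y\in\mathcal Y$ with $P_0X^\top y=P_{\mathcal V}OP_0v$. Then Cauchy–Schwarz yields

$$
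\|RXOv\|\ge\frac{\sqrt p}3\|P_{\mathcal V}OP_0v\|. \tag{B.3}
$$

*Step 5: the randomness of $O$.* Given $X$, the subspace $\mathcal V$ is fixed, while $OP_0E$ is a uniformly distributed $q$-dimensional subspace of $\mathcal D_0$. We may represent it as the range of a standard Gaussian map $\Gamma:\mathbb R^q\to\mathcal D_0$.

Apply (G) to $P_{\mathcal V}\Gamma$ and to $\Gamma$, with $t=\sqrt n/4$. With conditional probability at least $1-2e^{-n/32}$, every nonzero $v\in E$ satisfies

$$
\frac{\|P_{\mathcal V}OP_0v\|}{\|P_0v\|}\ge\frac{\sqrt{15n/32}-3\sqrt n/8}{\sqrt p+3\sqrt n/8}\ge\frac14\sqrt{\frac np}.
$$

Together with (B.2) and (B.3), this gives $\|RXOv\|\ge(n\,v^\top\Omega v)^{1/2}/48$. ∎

The next lemma is the known $\ell_1$ quotient property of Gaussian matrices; see Wojtaszczyk (2010). We include a proof for completeness.

**Lemma B.2.** Let $p\ge8n$, and let $G'$ be a standard Gaussian $n\times p'$ matrix with $p/2\le p'\le p$. With probability at least $1-Ce^{-cn}$, we have $\|G'^\top y\|_\infty\ge c\sqrt{\ell_*}\|y\|$ for all $y\in\mathbb R^n$.

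*Proof.* By (G), with the required probability,

$$
\|G'^\top y\|_\infty\ge\|G'^\top y\|/\sqrt{p'}\ge3\|y\|/8\qquad\text{for all }y.
$$

This settles the case in which $p/n$ is bounded by an absolute constant.

Otherwise, form $n$ disjoint blocks of $\lfloor p'/n\rfloor$ columns. Let $\psi(y)$ be the average over blocks of the maximum of $|G_j'^\top y|$ within the block. This is a seminorm, and $\psi(y)\le\|G'^\top y\|_\infty$. For unit $y$, it is $n^{-1/2}$-Lipschitz in $G'$ for the Frobenius norm. Its mean $\nu$ does not depend on $y$ and satisfies $\nu\ge\max(10,c\sqrt{\ell_*})$.

Gaussian concentration gives $|\psi-\nu|\le\nu/4$ on a $1/4$-net of the sphere, except with probability $2\cdot9^ne^{-n\nu^2/32}\le2e^{-cn}$. On that event, the supremum of $\psi$ over the sphere is at most $5\nu/3$. Its infimum is then at least $3\nu/4-5\nu/12=\nu/3$. ∎

The last lemma applies the duality of Juditsky and Nemirovski (2011) to (4.2).

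**Lemma B.3.** Under Assumption 1, suppose that (4.2) holds. For every unit vector $\eta$ with $\|\eta\|_0\le p/n$, the solution of (2.3) satisfies

$$
\|w_\eta\|\le C_2\sqrt n,\qquad \|X^\top w_\eta/n-\eta\|_\infty\le C_2\sqrt{\ell_*/n}.
$$

*Proof.* We have $\eta^\top\Omega^{-1}\eta\le1+\Upsilon^2n\|\eta\|_1^2/p\le1+\Upsilon^2$. By Cauchy–Schwarz and (4.2), for every $v$,

$$
\eta^\top v\le C_2\big\{\|RXv\|/\sqrt n+\sqrt{\ell_*/n}\,\|v\|_1\big\}.
$$

The right side is the support function of the compact convex set

$$
\big\{X^\top w/n+\delta:\ w\in\operatorname{range}(R),\ \|w\|\le C_2\sqrt n,\ \|\delta\|_\infty\le C_2\sqrt{\ell_*/n}\big\}.
$$

Hence $\eta$ belongs to this set, and the value of (2.3) is at most $C_2$. ∎
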